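# Least-Norm Flat Minima in Federated Learning: Global Collapse and a Client Threshold for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated sharpness-aware minimization, each client may choose its own weight perturbation, or all clients may share one. Much work has gone into the shared form, on the premise that flatness of the global loss is the better route to generalization. We test this premise for wide two-layer ReLU networks with hidden biases and squared loss. The $N$ inputs are uniform on the normalized $d$-dimensional cube, with $d\le N\le \exp(d^{1/16})$, and are split arbitrarily among $m$ clients of equal size. For each objective we study the interpolant of least norm among those whose top-eigenvalue sharpness is within a fixed factor $\Lambda$ of the least possible.

Under global sharpness, this network is asymptotically constant on fresh inputs, whatever the binary labels are. Under local sharpness with $\Lambda>1$, it learns every Boolean function of a fixed number of coordinates with mean absolute error $\widetilde O(\sqrt{d/m})$, while its error on parities is at least $1-\widetilde O(\sqrt{m/d})$. Learning therefore sets in at $m=d$ clients, up to powers of $\log N$, and the size of a client enters only through these logarithms. The separation persists for $\Lambda=1$ once $m$ exceeds $d^2$ by a power of $\log N$. We show that this case is a limit of the two min-max objectives as the radius and the weight decay vanish. All results concern minimizers, not the trajectory of an algorithm.

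## 1 Introduction

Federated learning (FL) trains one model on data that stay with $m$ clients. A popular way to improve its test accuracy is sharpness-aware minimization (SAM), which minimizes the worst loss over a small ball of weight perturbations (Foret et al., 2021). `FedSAM` (Qu et al., 2022; Caldarola et al., 2022) lets each client choose its own perturbation, and so targets the average sharpness of the local losses.

Sun et al. (2023) argued that the target should be the sharpness of the global loss. Their method `FedSMOO` constrains all perturbations to be equal and enforces the constraint with dual variables. Many later methods adopt the same target. The analysis of Sun et al. gives a rate of convergence to stationary points and a norm-based margin bound. It leaves open the question that motivates the design: if the global objective were minimized, would the result generalize better than a minimizer of the local one?

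We answer this question for two-layer ReLU networks with hidden biases and squared loss, and the answer is the reverse of the premise. We assume $N$ uniform inputs on the normalized cube, $d\le N\le\exp(d^{1/16})$, width at least $N^2$, and clients of equal size. The assignment of examples to clients is arbitrary. Since such networks have many flat minima, we select as weak weight decay does: we take an interpolant of least norm among those within a fixed factor $\Lambda$ of the flattest.

Our contributions in this setting are as follows.

- **Global flatness learns nothing.** For every labeling, the selected network is asymptotically constant on fresh inputs. With $\exp(d^{1/16})$ examples it still cannot regress a single input bit. For $\Lambda=1$, even its sign is asymptotically no better than a coin toss on such a target.
- **Local flatness has a threshold in the number of clients.** For $\Lambda>1$ and a parity of fixed degree, the mean absolute error passes from at least $1-o(1)$ to $o(1)$ at $m=d$, up to powers of $\log N$. The upper bound holds for every Boolean function of a fixed number of coordinates. For $\Lambda=1$ it holds with $d^2$ in place of $d$.
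- **A generalization bound in which a client counts as one sample.** If each neuron has the least norm that produces its training activations, the generalization gap is $\widetilde O(\sqrt{S_{\rm loc}\|w\|^2/m})$, where $S_{\rm loc}$ is the average local sharpness.

## 2 Related Work

**FL:** After `FedSMOO`, global perturbations or global flatness were pursued by Fan et al. (2024), Lee and Yoon (2024), Liu et al. (2026) and Xiao et al. (2026). Sun and Tao (2026) review this line and compute the first-order gap between the shared and independent objectives. To our knowledge, none of these works determines the test error of the minimizers of the two objectives.

**SAM:** Foret et al. (2021) observed that computing the perturbation on smaller batches improves accuracy. Andriushchenko and Flammarion (2022) studied this effect and proved a difference in implicit bias for diagonal linear networks. Our results give a separation in sample complexity, with a matching threshold, for a nonlinear network.

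**Flatness and generalization:** Minimizers of the Hessian trace generalize in matrix sensing (Ding et al., 2022) and in several homogeneous two-layer models (Wu and Su, 2023; Wen et al., 2023; Vardhan et al., 2026). Flat minima can fail in convex problems (Schliserman et al., 2025).

The closest work is Wen et al. (2023). For our architecture, they show that the minimizers of the trace include both a memorizing and a generalizing network; see also Harwani (2026). We use their lower bound on the gradient norm and their lookup table, and our subcube networks extend their network for XOR.

For the top eigenvalue, the idea of weighting a neuron by how often it fires comes from Mulayoff et al. (2021), and Qiao et al. (2024) turn it into generalization bounds. Liang et al. (2025; 2026) show that rarely firing neurons allow flat networks to overfit. These negative results exhibit bad flat networks or take a worst case over a class. We determine what the selected network does, and how this depends on which examples share a perturbation.

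## 3 Rethinking Global Flatness

### 3.1 Preliminaries

**Model.** Inputs lie in $\mathcal X=\{\pm d^{-1/2}\}^d$, and we write $\tilde x=(x,1)$. Thus $\|\tilde x\|^2=2$ and $\langle\tilde x,\tilde x'\rangle\ge0$. The network is
$$h_w(x)=\sum_{k=1}^H a_k\,\sigma(\langle u_k,\tilde x\rangle),\qquad u_k=(v_k,b_k),\qquad \sigma(t)=\max(t,0),$$
and $w$ collects all $a_k$ and $u_k$. There is no output bias. Unmarked norms are Euclidean or spectral.

**Objectives.** The examples $(x_j,y_j)\in\mathcal X\times\{\pm1\}$ are partitioned into clients $I_1,\dots,I_m$ of size $B=N/m$. Put $f_i(w)=\frac1{2B}\sum_{j\in I_i}(h_w(x_j)-y_j)^2$ and $f=\frac1m\sum_if_i$. The two SAM objectives are
$$F^{\rm glob}_r(w)=\max_{\|s\|\le r}f(w+s),\qquad F^{\rm loc}_r(w)=\frac1m\sum_i\max_{\|s_i\|\le r}f_i(w+s_i).$$
The first is the case $m=1$ of the second.

**Sharpness.** Let $z_k=(\sigma(\langle u_k,\tilde x_j\rangle))_{j\le N}$ be the activation vector of neuron $k$. Let $A_k$ be its support and $n_k=|A_k|$. The Gram matrix of the gradients $\nabla_wh_w(x_j)$ is
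$$K_{jl}=\sum_k\Big(z_{kj}z_{kl}+a_k^2\,\mathbf 1[j,l\in A_k]\,\langle\tilde x_j,\tilde x_l\rangle\Big).$$
With $K_i$ its principal block on $I_i$, define
$$S_{\rm glob}=\frac{\|K\|}{N},\qquad S_{\rm loc}=\frac1m\sum_i\frac{\|K_i\|}{B}.$$
At an interpolant with no zero pre-activation, these equal $\lambda_{\max}(\nabla^2f)$ and $\frac1m\sum_i\lambda_{\max}(\nabla^2f_i)$, and each SAM objective equals $\frac{r^2}2S+O(r^3)$. At kinks the formula uses $\sigma'(0)=0$. Proposition 3.2 supports this convention.

We will use three inequalities:
$$S_{\rm glob}\le S_{\rm loc},\qquad \sum_ka_k^2n_k\le\tfrac12\operatorname{tr}K\le\frac{N^2S_{\rm loc}}{2m},\qquad \sum_ka_k^2n_k^2\le\mathbf 1^\top K\mathbf 1\le N^2S_{\rm glob}.\tag{1}$$
The first is the triangle inequality for the sum over clients of $\sum_{j\in I_i}\nabla h_w(x_j)\nabla h_w(x_j)^\top$. The second uses $\operatorname{tr}K_i\le B\|K_i\|$. The third uses $\|\sum_{j\in A_k}\tilde x_j\|\ge n_k$.

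### 3.2 Which Flat Minimum Is Selected?

At an interpolant,
$$K_{jj}=\sum_{k:\,j\in A_k}(z_{kj}^2+2a_k^2)\ge2\sqrt2\sum_k|a_k|z_{kj}\ge2\sqrt2.\tag{2}$$
Hence $S_{\rm glob}\ge2\sqrt2/N$ and $S_{\rm loc}\ge2\sqrt2\,m/N$.

Both bounds are attained when the inputs are distinct and $H\ge N$. For large $\kappa$, the vector $(\kappa x_j,1-\kappa)$ has activation $1$ on $x_j$ and $0$ on the other inputs. Let $u^{(j)}$ be the unique vector of least norm with these activations. The *lookup table* has $u_j=2^{1/4}u^{(j)}$ and $a_j=2^{-1/4}y_j$. It interpolates, and $K=2\sqrt2\,I$.

**Definition 3.1.** Let $\Lambda\ge1$. A *globally $\Lambda$-flat solution* minimizes $\|w\|$ over the interpolants with $S_{\rm glob}\le2\sqrt2\Lambda/N$. A *locally $\Lambda$-flat solution* minimizes $\|w\|$ over the interpolants with $S_{\rm loc}\le2\sqrt2\Lambda m/N$.

For distinct inputs and $H\ge N$ these solutions exist. The entries of $K$ are nonnegative and lower semicontinuous in $w$, so the constraint sets are closed. The case $\Lambda=1$ describes the SAM objectives themselves.

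**Proposition 3.2.** *Fix a data set with distinct inputs and a width $H\ge N$. Let $r\to0$ with $r^3\ll\lambda\ll r^2$. The minimizers of $F_r^{\rm glob}+\lambda\|w\|^2$ stay bounded, and every limit point is a globally $1$-flat solution. The same holds for $F_r^{\rm loc}$ and locally $1$-flat solutions.*

Call a neuron *trimmed* if $u_k$ has the least norm among all vectors with activation vector $z_k$. Call a network trimmed if all its neurons are. The training outputs and $K$ depend only on the pairs $(a_k,z_k)$, so every $\Lambda$-flat solution is trimmed.

The following heuristic explains the threshold. Since $K$ has nonnegative entries, sharpness penalizes a neuron for firing on two examples that share a perturbation. A neuron in a flat network can thus serve about $m$ examples. A neuron that reads a few input coordinates needs squared norm about $d$, which is $d/m$ per example. The lookup table pays a constant per example. Learning should therefore be cheaper than memorizing when $m\gg d$, and a shared perturbation reduces $m$ to one.

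The main difficulty is the behavior on fresh inputs. VC theory allows a neuron that is nearly silent on the sample to fire with probability about $d/N$, which is too weak to sum over $N$ neurons. Lemma A.1 improves this to about $\sqrt d/N$ for trimmed neurons.

## 4 Theoretical Analysis

Write $L=\log N$. The letter $C$ denotes absolute constants. All theorems in this section use the following two assumptions, and their proofs are in Appendix A.

**Assumption 1.** The inputs are independent and uniform on $\mathcal X$, the dimension $d$ exceeds an absolute constant, and $d\le N\le\exp(d^{1/16})$.

**Assumption 2.** The width is finite and $H\ge N^2$.

There is no assumption on heterogeneity: the partition may depend on the whole sample. For a target $y:\mathcal X\to\{\pm1\}$, let $\operatorname{err}(w)=\mathbb E_x|h_w(x)-y(x)|$ with $x$ uniform. The zero predictor has error $1$, and the error bounds the misclassification probability from above.

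### 4.1 Collapse under Global Flatness

**Theorem 4.1.** *With probability at least $1-C/N$, for every labeling and every $\Lambda\ge1$, every globally $\Lambda$-flat solution satisfies*
$$\mathbb E_x\big|h_w(x)-\mathbb E_xh_w\big|\le C\Lambda L^{5/2}d^{-1/4}\le C\Lambda d^{-3/32}.$$
*In particular, $\operatorname{err}(w)\ge1-C\Lambda d^{-3/32}$ for every target of mean zero.*

A nearly constant function could still have an informative sign. For the flattest solution we exclude this as well.

**Theorem 4.2.** *Let $y$ be a mean-zero target that depends on $p$ coordinates, and let $y_j=y(x_j)$. All globally $1$-flat solutions compute the same function $h$. Put $h=0$ if two inputs coincide. In expectation over the sample and the test point,*
$$\mathbb E\big[y(x)\operatorname{sign}h(x)\big]\le C\sqrt p\,L^{5/4}d^{-1/4}.$$

### 4.2 Generalization Bound

**Theorem 4.3.** *Fix a target $y$ and $\tau>0$, and let $y_j=y(x_j)$. With probability at least $1-C/N$, for every partition and every trimmed network with $S_{\rm loc}(w)\|w\|^2\le\tau^2m$,*
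$$\operatorname{err}(w)\le\frac1N\sum_j|h_w(x_j)-y_j|+CL^4\tau.$$

**Remark 4.4.** The number of independent perturbations plays the role of the sample size. For $m=1$ the bound is vacuous at every interpolant. Indeed, homogeneity gives $\langle\nabla_wh_w(x_j),w\rangle=2y_j$, and so $S_{\rm glob}\|w\|^2\ge4$.

### 4.3 The Client Threshold

**Theorem 4.5.** *Let the target $y$ depend on $p\ge1$ coordinates, and let $y_j=y(x_j)$. Fix $m$ and $\Lambda\ge1$, and put $\delta=\min(\Lambda-1,1)$. With probability at least $1-C/N$, for every partition into $m$ clients of equal size, every locally $\Lambda$-flat solution satisfies*
$$\operatorname{err}(w)\le C\sqrt\Lambda\,L^{9/2}\min\left\{\Big(\frac{2^pd}{\delta m}\Big)^{1/2},\ \Big(\frac{2^pd^2}{m}\Big)^{1/4}\right\}.\tag{3}$$
*The first term is read as $\infty$ when $\Lambda=1$. If $y$ is the parity of its $p$ coordinates, then also*
$$\operatorname{err}(w)\ge1-CL^6\sqrt{\Lambda m/d}.\tag{4}$$

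**Remark 4.6.** Fix a parity, such as one bit or the XOR of two bits, and fix $\Lambda>1$. The error is at least $1-o(1)$ for $m\ll d/L^{12}$, and it is $o(1)$ for $m\gg dL^9$. With clients of bounded size, local flatness thus needs $\widetilde O(d)$ examples. Global flatness fails at every sample size from $d$ to $\exp(d^{1/16})$.

**Remark 4.7 (partial participation).** Suppose the perturbation is shared within a uniformly random cohort of $q$ clients. The sharpness is then $\mathbb E\|K_I\|/(qB)$, where $I$ is the set of examples of the cohort. Inequalities (1) and the least possible sharpness carry over with $m/q$ in place of $m$. The first construction in Lemma A.3 controls all blocks of a given size at once. So (4) and the first bound in (3) hold with $m/q$ in place of $m$.

## 5 Conclusion

For wide two-layer ReLU networks on uniform cube inputs, the least-norm nearly flattest interpolant treats each group of examples that shares a perturbation much like a single sample. Agreement on one global perturbation makes this interpolant collapse to a constant. Independent perturbations let it learn functions of a few coordinates, for any partition into sufficiently many equal clients.

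These results compare each objective near its own optimum. They do not cover a weakly enforced sharpness penalty, a large radius or early stopping, and they do not contradict the accuracy reported for `FedSMOO`. They show that reaching a globally flatter minimum cannot in general be the reason for better generalization. For $\Lambda=1$, the position of the local threshold between $d$ and $d^2$ remains open.

## A Proofs

### A.1 Preliminary Lemmas

Let $X$ be the $N\times d$ matrix with rows $x_j$. For $u\in\mathbb R^{d+1}$, let $n(u)$ be the number of training inputs with $\langle u,\tilde x_j\rangle>0$. Put
$$\pi(u)=\mathbb P_x(\langle u,\tilde x\rangle>0),\qquad\bar\pi(u)=\pi(u)+dL/N.$$
We use five published facts.

**Fact 1** (Liaw et al., 2017, applied to the $\ell_1$ ball). With probability at least $1-C/N$,
$$\big|\|X^\top\beta\|-\|\beta\|\big|\le C\sqrt{L/d}\,\|\beta\|_1\quad\text{for all }\beta\in\mathbb R^N.\tag{5}$$
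In particular, $\langle x_j,x_l\rangle\le C\sqrt{L/d}$ for $j\ne l$, so the inputs are distinct.

**Fact 2** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts at most $\Gamma$ subsets from any $2D$ points. With probability $1-\epsilon$ over $D$ i.i.d. points, the probability $\pi$ and the frequency $\hat\pi$ of every set in the class satisfy
$$|\pi-\hat\pi|\le2\sqrt{\max(\pi,\hat\pi)\log(8\Gamma/\epsilon)/D}.$$
For halfspaces this gives, with probability $1-1/N$ and for all $u$,
$$\bar\pi(u)\le C(n(u)+dL)/N,\qquad n(u)\le CN\bar\pi(u).\tag{6}$$

**Fact 3** (a consequence of Feller, 1943, Theorem 1). Let $\bar\Phi$ be the standard Gaussian tail. There is an absolute $c>0$ such that, for $t\ge0$ and every unit vector $\nu$ with $(1+t)^3\|\nu\|_\infty\le c$,
$$\tfrac12\bar\Phi(t)\le\mathbb P_x\big(\sqrt d\,\langle\nu,x\rangle>t\big)\le2\bar\Phi(t).$$

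**Fact 4** (Talagrand, 1995). For convex $\mathcal C\subset\mathbb R^d$,
$$\mathbb P_x(x\in\mathcal C)\,\mathbb P_x\big(\operatorname{dist}(x,\mathcal C)>t/\sqrt d\big)\le e^{-t^2/16}.$$

**Fact 5** (Bartlett et al., 2005, Theorem 2.1). Suppose every $g\in\mathcal F$ has $\|g\|_{L^2}\le V$ and $\|g\|_\infty\le U$. Let $\mathfrak R(\mathcal F)=\mathbb E\sup_g\frac1N\sum_j\varepsilon_jg(x_j)$, with independent uniform signs $\varepsilon_j$. With probability $1-1/N$,
$$\sup_{g\in\mathcal F}\Big(\mathbb Eg-\frac1N\sum_jg(x_j)\Big)\le C\big(\mathfrak R(\mathcal F)+V\sqrt{L/N}+UL/N\big).$$

Call a neuron *rare* if $1\le n(u)\le d/L^5$, and *common* if $n(u)>d/L^5$. A trimmed neuron with $n(u)=0$ has $u=0$ and can be ignored. By (6), every common neuron satisfies
$$\pi(u)\le\bar\pi(u)\le CL^6n(u)/N.\tag{7}$$

**Lemma A.1.** *There is an event $\mathcal E$, depending only on the inputs and of probability at least $1-C/N$, on which (5), (6) and the following hold. Let $u=(v,b)$ be any rare trimmed neuron with activation vector $z$. Put $n=n(u)$ and $\eta=\sqrt{nL/d}$. Then:*

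1. $\frac12\|z\|\le\|u\|\le2\|z\|$, $\ \|v-X^\top z\|\le C\sqrt\eta\,\|u\|$, *and* $\|v\|_\infty\le C\sqrt{n/d}\,\|u\|$.
2. $\pi(u)\le CL^{3/2}\sqrt{nd}/N$.
3. $\mathbb E_x\sigma(\langle u,\tilde x\rangle)\le CL^2\sqrt n\,\|u\|/N$.

*Proof.* By scaling, assume $\|z\|=1$. Let $A$ be the support of $z$. Note that $\eta\le L^{-2}$, which is small because $L\ge\log d$.

*Part 1.* The vector $u$ has least norm subject to $\langle u,\tilde x_j\rangle=z_j$ on $A$ and $\langle u,\tilde x_l\rangle\le0$ off $A$. The constraints are linear, so there are multipliers $\alpha\in\mathbb R^N$ with
$$v=X^\top\alpha,\qquad b=\sum_j\alpha_j,\qquad\alpha_l\le0\ \ (l\notin A),\qquad\|u\|^2=\langle\alpha,z\rangle\le\|\alpha\|.$$
The equation for $b$ gives $\sum_{l\notin A}|\alpha_l|=\sum_{j\in A}\alpha_j-b$. Hence $\|\alpha\|_1\le2\sqrt n\|\alpha\|+\|u\|$.

By (5), $\|\alpha\|\le\|u\|+C\eta(\|\alpha\|+\|u\|)$, so $\|\alpha\|\le(1+C\eta)\|u\|$. It follows that
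$$\|u\|\le1+C\eta,\qquad\|\alpha\|_1\le C\sqrt n,\qquad\|v\|_\infty\le\|\alpha\|_1/\sqrt d\le C\sqrt{n/d}.$$

Now average the $N-n\ge d/2$ inequality constraints and apply (5) to the mean of those inputs. This gives
$$b\le\|v\|\big((N-n)^{-1/2}+C\sqrt{L/d}\big)\le C\sqrt{L/d}.\tag{8}$$
Therefore $\langle v,X^\top z\rangle=1-b\|z\|_1\ge1-C\eta$. Also $\big|\|X^\top z\|-1\big|\le C\eta$ by (5). Expanding the square gives $\|v-X^\top z\|^2\le C\eta$, and in particular $\|v\|\ge\frac12$.

*Part 2.* Put $M=\lceil\eta dL\rceil$, so that $nL^4\le M\le2d/L$. Define $\theta$ by $\bar\Phi(\theta)=8M/N$. Then $0\le\theta\le\sqrt{2L}$.

For each set $A$ of size $n$, fix a $(1/d)$-net of the unit sphere of $\mathbb R^A$ with at most $(3d)^n$ points. For a net point $z'$, put $\bar v=X^\top z'$. This vector depends only on the inputs in $A$, and $\|\bar v\|_\infty\le\sqrt{n/d}\le L^{-5/2}$.

Condition on those inputs and suppose $\|\bar v\|\ge\frac12$. By Fact 3, each $l\notin A$ independently satisfies
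$$\langle\bar v,x_l\rangle>\theta\|\bar v\|/\sqrt d\tag{9}$$
with probability at least $4M/N$. The expected number of such $l$ is at least $2M$. By the Chernoff bound, there are fewer than $M$ with probability at most $e^{-M/4}$.

There are at most $e^{3nL}$ pairs $(A,z')$ for each $n$, and $\sum_{n\ge1}e^{3nL-nL^4/4}\le1/N$. Let $\mathcal E$ be the event that (5) and (6) hold and that none of these pairs fails.

Choose $z'$ within $1/d$ of $z$. Part 1 and (5) give $\|\bar v\|\ge\frac12$ and $\|v-\bar v\|\le C\sqrt\eta$. Let $\bar x$ be the mean of $M$ inputs outside $A$ that satisfy (9). By (5), $\|\bar x\|\le M^{-1/2}+C\sqrt{L/d}$. The neuron is silent on these inputs, so
$$-b\ge\langle v,\bar x\rangle\ge\theta\|\bar v\|/\sqrt d-C\sqrt\eta\,\big(M^{-1/2}+\sqrt{L/d}\big).$$
Multiplying by $\sqrt d/\|v\|$ gives
$$\frac{-b\sqrt d}{\|v\|}\ge\theta-C\sqrt{\eta L}-C\sqrt{\eta d/M}\ge\theta-\frac C{\sqrt L}=:\theta'.$$

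Fact 3 applies to $v/\|v\|$ by Part 1, and yields $\pi(u)\le2\bar\Phi(\theta')$. This is trivially true if $\theta'<0$. The Gaussian hazard rate at $t$ is at most $1+\max(t,0)$, so $\bar\Phi(\theta')\le C\bar\Phi(\theta)$. Thus $\pi(u)\le CM/N$, as claimed.

*Part 3.* By (8) and Hoeffding's inequality, $\langle u,\tilde x\rangle\le C\sqrt{L/d}$ outside a set of probability $2N^{-2}$. The expected activation is therefore at most $C\sqrt{L/d}\,\pi(u)+CN^{-2}$. Apply Part 2. ∎

On $\mathcal E$, Part 1 gives $\|u^{(j)}\|\le2$, so the lookup table has squared norm at most $7N$. It is feasible in Definition 3.1. Hence every $\Lambda$-flat solution, global or local, satisfies
$$\|w\|^2\le7N.\tag{10}$$

Write $\pi_k=\pi(u_k)$ and $\chi_k(x)=\mathbf 1[\langle u_k,\tilde x\rangle>0]$. By (1) and the Cauchy–Schwarz inequality,
$$P_1:=\sum_k|a_k|n_k\|u_k\|\le N\sqrt{S_{\rm glob}}\,\|w\|,\qquad P_{1/2}:=\sum_k|a_k|\sqrt{n_k}\|u_k\|\le N\sqrt{S_{\rm loc}/m}\,\|w\|.\tag{11}$$

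### A.2 Proof of Theorem 4.1

Work on $\mathcal E$. By (1), (10) and (11),
$$\|K\|\le C\Lambda,\qquad\sum_ka_k^2n_k^2\le C\Lambda N,\qquad P_1\le C\sqrt\Lambda\,N.$$
Write $h_w=h_+-h_-$ according to the sign of $a_k$. Both parts are convex on $\mathbb R^d$. We treat $h_+$, and $h_-$ is handled in the same way.

*The gradient is small on average.* A subgradient of $h_+$ is $g(x)=\sum_{a_k>0}a_k\chi_k(x)v_k$. Let $\beta(x)=\sum a_k\chi_k(x)z_k$, summed over the rare neurons with $a_k>0$. Then
$$\|g(x)\|\le\sum_{\rm common}|a_k|\chi_k\|v_k\|+\sum_{\rm rare}|a_k|\chi_k\|v_k-X^\top z_k\|+\|X^\top\beta(x)\|.$$

By (7), the first term has mean at most $CL^6P_1/N$. By Parts 1 and 2 of Lemma A.1, the second has mean at most
$$\frac{CL^{7/4}d^{1/4}}N\sum_k|a_k|n_k^{3/4}\|u_k\|\le\frac{CL^{7/4}d^{1/4}P_1}{N}.$$

For the third term, (5) gives $\|X^\top\beta\|\le\|\beta\|+C\sqrt{L/d}\,\|\beta\|_1$. Since $\sum_kz_kz_k^\top\preceq K$,
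$$\mathbb E\|\beta\|^2\le\|K\|\sum_{\rm rare}a_k^2\pi_k\le C\Lambda^2L^{3/2}\sqrt d.$$
Since $\|z_k\|_1\le2\sqrt{n_k}\|u_k\|$ for rare neurons,
$$\sqrt{L/d}\ \mathbb E\|\beta\|_1\le CL^2P_1/N.$$
Assumption 1 gives $L^4\le d^{1/4}$. Altogether,
$$\mathbb E\|g(x)\|\le C\Lambda L^2d^{1/4}.$$

*Concentration.* On $\mathcal X$ we have $0\le h_+\le\sqrt2\sum_k|a_k|\|u_k\|\le7N$. Let $t$ be the least number with $\mathbb P_x(h_+\le t)\ge N^{-3}$, and let $\mathcal C=\{x\in\mathbb R^d:h_+(x)\le t\}$. Then $\mathbb P_x(h_+<t)\le N^{-3}$.

By Fact 4, $\operatorname{dist}(x,\mathcal C)\le10\sqrt{L/d}$ except with probability $N^{-3}$. Convexity gives $h_+(x)-t\le\|g(x)\|\operatorname{dist}(x,\mathcal C)$. Therefore
$$\mathbb E|h_+-t|\le10\sqrt{L/d}\ \mathbb E\|g\|+14N^{-2}\le C\Lambda L^{5/2}d^{-1/4}.$$

Adding the bound for $h_-$ puts $h_w$ this close to a constant. Replacing that constant by $\mathbb Eh_w$ loses at most a factor of two. The last claim follows because every constant has error at least $1$ on a mean-zero target. ∎

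### A.3 Proof of Theorem 4.2

For a globally $1$-flat solution, the matrix $2\sqrt2\,I-K$ is positive semidefinite. By (2) its diagonal is nonpositive, so it is zero. Each neuron therefore fires on at most one example. A trimmed neuron that fires only on $x_j$ equals $z_{kj}u^{(j)}$. Interpolation now gives
$$h(x)=\sum_jy_j\psi_j(x),\qquad\psi_j(x)=\sigma(\langle u^{(j)},\tilde x\rangle).$$
Put $\psi=0$ if two inputs coincide. The vector $\psi(x)$ does not depend on the labels. It is unchanged when one permutation of coordinates is applied to $x$ and to all training inputs.

Make $D=\lfloor d/p\rfloor$ copies $y^{(1)},\dots,y^{(D)}$ of the target on disjoint blocks of coordinates. The vectors $\xi_b=(y^{(b)}(x)\,y^{(b)}(x_j))_{j\le N}$ are independent and uniform on $\{\pm1\}^N$. By the permutation symmetry,
$$\mathbb E[y(x)\operatorname{sign}h(x)]=\mathbb E\,\frac1D\sum_{b=1}^D\operatorname{sign}\langle\psi(x),\xi_b\rangle.$$

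Homogeneous halfspaces in $\mathbb R^N$ with $t$-sparse normals cut at most $N^t(2D+1)^t$ subsets from $2D$ points. For every fixed $\psi$, the sign of $\langle\psi,\xi_b\rangle$ has mean zero. Apply Fact 2 with $\epsilon=N^{-2}$ for each $t\le N$. With probability $1-1/N$,
$$\frac1D\sum_b\operatorname{sign}\langle\psi,\xi_b\rangle\le C\sqrt{\|\psi\|_0L/D}\quad\text{for all }\psi\in\mathbb R^N.$$

On $\mathcal E$, Lemma A.1 gives $\mathbb E_x\|\psi(x)\|_0=\sum_j\pi(u^{(j)})\le CL^{3/2}\sqrt d$. By Jensen's inequality and $D\ge d/(2p)$, the expectation is at most $C\sqrt p\,L^{5/4}d^{-1/4}+C/N$. ∎

### A.4 Proof of Theorem 4.3

Consider the class $\mathcal G=\{x\mapsto\pm\sigma(\langle u,\tilde x\rangle)/\sqrt{\bar\pi(u)}:\|u\|\le1\}$, which does not depend on the sample. Its members have $L^2$ norm at most $\sqrt2$ and supremum norm at most $\sqrt N$.

**Lemma A.2.** $\mathfrak R(\mathcal G)\le CL/\sqrt N$.

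*Proof.* The complement of $\mathcal E$ contributes at most $C/\sqrt N$, so fix a sample in $\mathcal E$. Write $z(u)$ for the activation vector of $u=(v,b)$.

If $b>0$, then $\bar\pi(u)\ge\frac12$. The contraction inequality gives $\mathbb E_\varepsilon\sup_{\|u\|\le1}|\langle\varepsilon,z(u)\rangle|\le2\sqrt{2N}$, which handles these neurons.

If $b\le0$, then $z_j(u)\le\langle v,x_j\rangle$ on the support of $z(u)$. Hence $\|z(u)\|^2\le\|X^\top z(u)\|$. By (5), (6) and $N\bar\pi(u)\ge dL$,
$$1+\|z(u)\|\le2+C\sqrt{n(u)L/d}\le C\sqrt{N\bar\pi(u)L/d}.$$

Take a $(1/N)$-net of the unit ball of $\mathbb R^{d+1}$ with at most $(3N)^{d+1}$ points. Let $Z$ be the maximum of $|\langle\varepsilon,z(u')\rangle|/\|z(u')\|$ over net points with $z(u')\ne0$. Then $\mathbb E_\varepsilon Z\le C\sqrt{dL}$. Each $u$ has a net point $u'$ with $\|z(u)-z(u')\|_1\le\sqrt2$. So for $b\le0$,
$$\frac{|\langle\varepsilon,z(u)\rangle|}{\sqrt{\bar\pi(u)}}\le\frac{\sqrt2+Z(\|z(u)\|+\sqrt2)}{\sqrt{\bar\pi(u)}}\le C(1+Z)\sqrt{NL/d}.$$
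Take expectations and divide by $N$. ∎

Now split $h_w=h_{\rm r}+h_{\rm c}$ into its rare and common neurons. By (11), $P_{1/2}\le\tau N$. Parts 1 and 3 of Lemma A.1 give
$$\frac1N\sum_j|h_{\rm r}(x_j)|\le2\tau,\qquad\mathbb E|h_{\rm r}|\le CL^2\tau.$$

By (7), $\sum_{\rm common}|a_k|\|u_k\|\sqrt{\bar\pi(u_k)}\le\varrho$, where $\varrho=CL^3\tau\sqrt N$ is deterministic. Thus $h_{\rm c}\in\varrho\operatorname{conv}\mathcal G$.

Apply Fact 5 to the functions $|h-y|-1$ with $h\in\varrho\operatorname{conv}\mathcal G$. Their absolute values are at most $|h|$, so we may take $V=\sqrt2\varrho$ and $U=\varrho\sqrt N$. By contraction, their Rademacher complexity is at most $\varrho\,\mathfrak R(\mathcal G)$. Hence, with probability $1-1/N$,
$$\mathbb E|h_{\rm c}-y|\le\frac1N\sum_j|h_{\rm c}(x_j)-y_j|+CL^4\tau.$$
The two bounds on $h_{\rm r}$ and the triangle inequality finish the proof. ∎

### A.5 Proof of Theorem 4.5

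*Lower bound.* Work on $\mathcal E$. Let $x'$ be $x$ with one coordinate of the parity flipped. Then
$$|h_w(x)-h_w(x')|\le\frac2{\sqrt d}\sum_k|a_k|\,\|v_k\|_\infty\big(\chi_k(x)+\chi_k(x')\big).$$
Every neuron satisfies $\pi_k\|v_k\|_\infty\le CL^6n_k\|u_k\|/N$. For common neurons this is (7), and for rare neurons it follows from Parts 1 and 2 of Lemma A.1. By (11),
$$\mathbb E|h_w(x)-h_w(x')|\le CL^6\sqrt{S_{\rm glob}\|w\|^2/d}.$$
By (1) and (10), $S_{\rm glob}\|w\|^2\le20\Lambda m$. Since $y(x')=-y(x)$, the triangle inequality gives $2\le2\operatorname{err}(w)+\mathbb E|h_w(x)-h_w(x')|$. This proves (4).

*Upper bound.* We construct flat interpolants of small norm.

**Lemma A.3.** *On $\mathcal E$, for every partition, every locally $\Lambda$-flat solution satisfies*
$$\|w\|^2\le CNdL\,\min\Big\{\frac{2^p}{\delta m},\sqrt{\frac{2^p}m}\Big\}.$$

*Proof.* The width places no restriction on the construction. Scaling a neuron $(a_k,u_k)$ by $\sqrt c$ multiplies its contribution to the training outputs, to $K$ and to $\|w\|^2$ by $c$. These quantities lie in a space of dimension at most $N^2$. By Carathéodory's theorem for cones, any finite network can be reduced to width $N^2$ without changing them.

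Consider a subcube that fixes $\ell\ge1$ coordinates, with signs $\zeta\in\{0,\pm1\}^d$. For $u=(\frac{\sqrt d}2\zeta,\,1-\frac\ell2)$, the value $\langle u,\tilde x\rangle$ is one minus the number of violated signs. So the activation of $u$ is the indicator of the subcube, and $\|u\|^2\le d\ell/2$.

Take a random partition of $\mathcal X$ into such subcubes, called cells, with $y$ constant on each. To a subcube that is a cell with probability $c$, assign the neuron with inner weights $2^{1/4}\sqrt c\,u$ and outer weight $2^{-1/4}\sqrt c$ times its label. The resulting network computes $y$, and
$$K_{jj}=2\sqrt2,\qquad0\le K_{jl}\le2\sqrt2\,\mathbb P(x_j,x_l\text{ share a cell}),\qquad\|w\|^2\le2d\ \mathbb E\sum_{\rm cells}\ell.\tag{12}$$

Let $e_1,e_2,\dots$ be independent uniform coordinates. By Fact 1, two different training inputs agree on $e_1,\dots,e_t$ with probability at most $\gamma^t$, where $\gamma=\frac12(1+C\sqrt{L/d})\le\frac23$. For $t\le2L$ we have $\gamma^t\le2^{1-t}$.

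*First construction.* By (10) we may assume $2^p\le\delta m$. Put $t=\lceil\log_2(2B/\delta)\rceil$, so that $p,t\le2L$. Let the cells fix the $p$ relevant coordinates and $e_1,\dots,e_t$.

By (12), every $B\times B$ principal block of $K$ has row sums at most $2\sqrt2(1+B2^{1-t})\le2\sqrt2\Lambda$. So the network is feasible. Its squared norm is at most $2d(p+t)2^{p+t}\le CdL\,2^pB/\delta$.

*Second construction.* By (10) we may assume $2^p\le m$. At level $0$, take the $2^p$ cells that fix the relevant coordinates. Split a cell at level $t$ along $e_{t+1}$ whenever it contains two examples of the same client. A repeated coordinate gives only one nonempty child.

The process ends almost surely, and no final cell contains two examples of one client. Thus $K_i=2\sqrt2\,I$ for all $i$, and the network is feasible for every $\Lambda\ge1$.

The expected number of cells split at level $t$ is at most $\min(2^{p+t},NB\gamma^t)$. Use the first term up to $t_0=\lceil\frac12\log_2(NB/2^p)\rceil\le2L$ and the second term after $t_0$. This gives
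$$\mathbb E\sum_{\rm cells}\ell\le p2^p+2\sum_{t\ge0}(p+t+1)\min(2^{p+t},NB\gamma^t)\le CL\sqrt{2^pNB}.$$
Now use (12) and $B=N/m$. ∎

A locally $\Lambda$-flat solution is a trimmed interpolant with $S_{\rm loc}\|w\|^2/m\le2\sqrt2\Lambda\|w\|^2/N$. By Lemma A.3, Theorem 4.3 applies with the deterministic value
$$\tau^2=C\Lambda dL\min\Big\{\frac{2^p}{\delta m},\sqrt{\frac{2^p}m}\Big\}.$$
This proves (3). ∎

### A.6 Proof of Proposition 3.2

It suffices to treat $F_r^{\rm loc}$, since $m=1$ gives the global case. Constants in $O(\cdot)$ may depend on the data. Put
$$D_i(w)=\max_{\|s\|\le r}\big\|(h_{w+s}(x_j)-y_j)_{j\in I_i}\big\|,$$
so that $2NF_r^{\rm loc}=\sum_iD_i^2$. For $\|s\|\le r$, the triangle inequality gives
$$D_i(w)\ge\tfrac12\big\|(h_{w+s}(x_l)-h_{w-s}(x_l))_{l\in I_i}\big\|.\tag{13}$$
Let $w_r$ be a minimizer of the penalized objective, and let $w^*$ be a locally $1$-flat solution.

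*Upper bound.* Equality holds in (2) at $w^*$, so $z_{kj}=\sqrt2|a_k|$ for $j\in A_k$. Fix $\kappa>0$. If $A_k\ne\emptyset$, multiply $u_k$ by $1+\kappa$ and then lower its bias by $\kappa\sqrt2|a_k|$. Otherwise lower its bias by $\kappa$.

The new point $w^\kappa$ has the same activations and no zero pre-activation, and $w^\kappa\to w^*$ as $\kappa\to0$. Taylor expansion at $w^\kappa$ gives
$$\sum_iD_i(w_r)^2+2N\lambda\|w_r\|^2\le2\sqrt2\,mr^2+O_\kappa(r^3)+2N\lambda\|w^\kappa\|^2.\tag{14}$$
In particular, all residuals of $w_r$ are $O(r)$.

*Lower bound.* Fix $j\in I_i$, and consider the neurons of $w_r$ with $z_{kj}>0$ and $a_ky_j>0$. Their total $Q=\sum|a_k|z_{kj}$ is at least $1-O(r)$. Put $t=r(2\sqrt2/Q)^{1/2}$, which is less than $1$ for small $r$, and
$$\mu_k=\frac{t\,z_{kj}^2}{z_{kj}^2+2a_k^2},\qquad\nu_k=t-\mu_k.$$
Let $s$ add $\mu_ka_k$ to $a_k$ and $\nu_kz_{kj}\tilde x_j/2$ to $u_k$, for each of these neurons. Then
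$$\|s\|^2=t^2\sum_k\frac{a_k^2z_{kj}^2}{z_{kj}^2+2a_k^2}\le\frac{t^2Q}{2\sqrt2}=r^2.$$
The outputs of $w_r+s$ and $w_r-s$ at $x_j$ differ by $2tQ$. By (13), $D_i(w_r)^2\ge2\sqrt2\,r^2-O(r^3)$.

Combine this with (14), use $r^3\ll\lambda\ll r^2$, and then let $\kappa\to0$. We obtain
$$\limsup_{r\to0}\|w_r\|\le\|w^*\|,\qquad D_i(w_r)^2/r^2\to2\sqrt2\quad\text{for every }i.$$

*The limit.* Let $w_r\to w$ along a subsequence. Then $w$ interpolates. Let $K$ be its Gram matrix, fix $j\in I_i$, and put $s=\nabla_wh_w(x_j)/\sqrt{K_{jj}}$, computed with $\sigma'(0)=0$. For $l\in I_i$,
$$\liminf_{r\to0}\frac{h_{w_r+rs}(x_l)-h_{w_r-rs}(x_l)}{2r}\ge\frac{K_{jl}}{\sqrt{K_{jj}}}\ge0.$$
Indeed, a neuron of $w$ with nonzero pre-activation at $x_l$ contributes its derivative. A neuron with zero pre-activation there contributes $o(1)$ plus a fraction in $[0,1]$ of $a_k^2\langle\tilde x_j,\tilde x_l\rangle/\sqrt{K_{jj}}$, which is nonnegative.

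By (13), $\sum_{l\in I_i}K_{jl}^2/K_{jj}\le2\sqrt2$. Together with (2), this forces $K_i=2\sqrt2\,I$. So $w$ has the least possible local sharpness and $\|w\|\le\|w^*\|$, which makes it a locally $1$-flat solution. ∎
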